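# Three-valued Abstraction Makes Perfect-Recall One-Goal Strategy Logic Non-elementary

Claude

*Autonomous unpublished manuscript*

## Abstract

Belardinelli, Ferrando, Jamroga, Malvone and Murano proposed a three-valued abstraction for Strategy Logic, and remarked that every fragment keeps its model-checking complexity under their semantics. We show that this fails for the one-goal fragment with perfect recall, whose two-valued problem is 2ExpTime-complete. For every $k\ge 2$, the three-valued problem with $k$ agents is $k$-ExpTime-complete, already on a fixed model obtained by merging two equally labelled states. With unboundedly many agents it is Tower-complete, even if every strategy profile has at most two plays. For fixed sentences and unboundedly many actions, it reaches every level of the polynomial hierarchy. Finally, a pathwise evaluation of one-goal sentences on the same abstractions is sound, keeps every defined answer, and is computable in 2ExpTime.

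## 1 Introduction

Strategy Logic (SL) specifies multi-agent systems by quantifying over strategies and binding them to agents [MMPV14]. As its model-checking problem is non-elementary, much attention has gone to the one-goal fragment SL[1G]. This fragment contains ATL\* [AHK02] and allows any alternation of quantifiers. Its model-checking problem is nonetheless 2ExpTime-complete, and polynomial for a fixed sentence.

To cope with large state spaces, Belardinelli et al. [BFJMM23] merge states and evaluate formulas on the quotient with three truth values. Their prototype handles one-goal sentences by calling a two-valued model checker. Their Remark 3.4 asserts that, for every syntactic fragment, three-valued model checking reduces to two-valued model checking and inherits its complexity.

We ask whether *an abstraction can be harder to verify than the system it abstracts*. It can, by a non-elementary margin. The three-valued semantics quantifies over plays anew at each temporal operator. For example, $\mathsf Xp\vee\mathsf X\neg p$ is a tautology on a single play, but on an abstraction it is true only if all plays agree on $p$ at the next step. A single goal can therefore compare different plays of the same strategies, which the one-goal restriction was designed to prevent.

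**Our Contribution.** All results concern perfect-recall strategies and explicit transition tables.

- In Sec. 3 we prove that three-valued SL[1G] model checking with $k\ge2$ agents, or with $k$ quantifier blocks, is $k$-ExpTime-complete. The lower bound uses one fixed model for each $k$, in which just two states are merged.
- In Sec. 4 we show that a single nondeterministic step is already costly. It gives Tower-completeness when the number of agents is unbounded. For fixed sentences it gives complete problems at every level of the polynomial hierarchy, when the number of actions is unbounded.
- In Sec. 5 we show that these costs buy no precision. A pathwise semantics for SL[1G] is sound, at least as informative, and meets the two-valued upper bounds.

The results of Secs. 3 and 4 refute the complexity claim of the remark unconditionally.

**Related Work.** Reductions from three- or multi-valued to two-valued model checking are known for temporal logics [BG00] and for ATL\* [JKKP20]. It is also known that compositional three-valued semantics can miss tautologies [BG00]. There, the loss of precision is accepted in return for a lower complexity.

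Non-elementary lower bounds are known for SL with nested goals [MMPV14], for SL with Boolean combinations of goals [BGM15], and for quantified CTL on trees [LM14]. The SL bounds use several goals, whereas ours use one. We borrow from [MMPV14] the representation of quantified propositions by strategies, and from [SVW87] the yardstick technique.

Branching is also a known source of hardness in two-player settings: synthesis against reactive environments [KMTV00], branching games [PS16], and stochastic games with Boolean combinations of objectives [GLM26]. Our setting is more constrained in two ways. Goals quantify only universally over may-plays, and an abstraction can branch only when some agent plays an action outside the must set.

The semantics of Sec. 5 follows the usual game view of abstraction [dAGJ04, BK06], and its analysis adapts the elementariness argument of [MMPV14].

## 2 Reasoning about Strategies in Abstractions

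We recall the one-goal fragment from [MMPV14], and the three-valued notions from [BFJMM23].

### 2.1 Syntax

**Definition 2.1 (SL[1G]).** *Sentences* $\Phi$ and *goals* $\psi$ are given by
$$\Phi::=\mathit{true}\mid\mathit{false}\mid p\mid\neg p\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\wp\flat\psi,$$
$$\psi::=\Phi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\psi\,\mathsf R\,\psi .$$
Here $\flat$ binds each agent to one variable, and $\wp=Q_1x_1\dots Q_nx_n$ quantifies exactly the variables of $\flat$, once each.

A sentence $\wp\flat\psi$ is *flat* if $\psi$ has no quantifiers. The *rank* of a sentence is the largest number of blocks of equal quantifiers in one of its prefixes. It is at most the number of agents. We write $\bar Q$ for the dual of $Q$.

The operators $\mathsf F$ and $\mathsf G$ are derived as usual, and we use the standard release. The clause for $\psi_1\mathsf R\psi_2$ in [BFJMM23] corresponds to our $\psi_1\mathsf R(\psi_1\vee\psi_2)$. The difference affects no result: our upper bounds count distinct subformulas, and our lower bounds use only $\mathsf X,\mathsf F,\mathsf G$.

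### 2.2 Semantics

**Models.** A *concurrent game structure* (CGS) $\mathcal G$ has finite sets $Ag$, $St$, $Act$ of agents, states and actions, an initial state, a transition function $\tau:St\times Act^{Ag}\to St$, and a labelling of states by atoms.

A *three-valued CGS* has instead action sets $Act^{must}\subseteq Act^{may}$, a labelling with values $\bot<\mathbf u<\top$, and successor sets $\tau^{must}(s,\alpha)\subseteq\tau^{may}(s,\alpha)$ for each joint may-action $\alpha$. The set $\tau^{may}(s,\alpha)$ is always nonempty, and $\tau^{must}(s,\alpha)$ is nonempty when $\alpha$ consists of must-actions.

**Strategies and Plays.** A *track* is a nonempty finite path of states. A *strategy* maps tracks to actions, and may- and must-strategies use the corresponding actions. Through $\flat$, a *profile* $\vec f=(f_1,\dots,f_n)$ gives each track $\rho$ a joint action $\alpha(\rho)$. A *may-play from $\rho$* is an infinite extension of $\rho$ in which each further step follows $\tau^{may}$ under this joint action. *Must-plays* follow $\tau^{must}$.

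In a CGS a profile has one play from each state. There, $\mathcal G,s\models\wp\flat\psi$ means that $Q_1f_1\dots Q_nf_n$, the play from $s$ satisfies $\psi$.

**Theorem 2.2 ([MMPV14]).** *Two-valued model checking of SL[1G] is 2ExpTime-complete, and polynomial for each fixed sentence.*

The next definition is [BFJMM23, Def. 3.2] restricted to SL[1G]. We keep the track explicit rather than translating assignments.

**Definition 2.3 (Three-valued Satisfaction).** The value $\mathrm{val}(\psi,\vec f,\rho)$ is defined as follows.

- Literals are evaluated at the last state of $\rho$, with negation exchanging $\top$ and $\bot$. Conjunction is minimum and disjunction is maximum.
- For a temporal formula, apply the LTL clause of its outermost operator along a play from $\rho$ to the values of its immediate subformulas, reading "all" as minimum and "some" as maximum. The value is $\top$ if this gives $\top$ on every may-play. It is $\bot$ if this gives $\bot$ on some must-play, and $\mathbf u$ otherwise.
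- The value of $\wp\flat\psi$ depends only on the last state $s$ of $\rho$, and is written $\mathrm{val}(\wp\flat\psi,s)$. It is
$$\top\ \text{ if }\ Q_1f_1\dots Q_nf_n:\mathrm{val}(\psi,\vec f,s)=\top,\qquad \bot\ \text{ if }\ \bar Q_1f_1\dots\bar Q_nf_n:\mathrm{val}(\psi,\vec f,s)=\bot,$$
and $\mathbf u$ otherwise. In both displayed conditions, existential quantifiers range over must-strategies and universal ones over may-strategies.

*Three-valued model checking* asks whether a given sentence has value $\top$ at the initial state of a given three-valued CGS.

### 2.3 Abstraction

**Definition 2.4 ([BFJMM23, Def. 4.1]).** The *abstraction* $\mathcal A(\mathcal G)$ of a CGS by an equivalence $\approx$ has the classes of $\approx$ as states.

- An atom has a classical value in a class if all members agree on it, and value $\mathbf u$ otherwise.
- $T\in\tau^{may}(S,\alpha)$ if $\tau(s,\alpha)\in T$ for some $s\in S$, and $T\in\tau^{must}(S,\alpha)$ if this holds for all $s\in S$.
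- $Act^{may}=Act$, and $Act^{must}$ is a maximal set of actions all of whose joint actions have a must-successor at every class.

Since $\tau$ is a function, every abstraction satisfies
$$\tau^{must}(S,\alpha)=\begin{cases}\tau^{may}(S,\alpha)&\text{if }\tau^{may}(S,\alpha)\text{ is a singleton,}\\ \emptyset&\text{otherwise.}\end{cases}\tag{1}$$

We call $\mathcal A(\mathcal G)$ a *pair abstraction* if all states of $\mathcal G$ are reachable, $\approx$ is equality of labels, and $\approx$ merges exactly two states. No atom is undefined in a pair abstraction.

## 3 One Exponential per Agent

This section proves our main result.

**Theorem 3.1 (Hierarchy).** *Let $k\ge2$. Three-valued model checking of SL[1G] sentences of rank at most $k$ is $k$-ExpTime-complete. Hardness holds on a fixed pair abstraction with $k$ agents, for either alternating prefix of length $k$, and for flat sentences whose goal is a valid LTL formula over $\mathsf X,\mathsf F,\mathsf G$.*

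### 3.1 Upper Bound

We follow the standard automata approach to quantified branching-time logics [KVW00, LM14].

**Proposition 3.2.** *For each $k\ge1$, the value of a sentence of rank at most $k$ in a three-valued CGS is computable in $k$-fold exponential time. Without a bound on the rank, model checking is in Tower.*

*Proof.* We evaluate subsentences bottom-up at all states and replace them by three-valued atoms. So consider a flat sentence $\wp\flat\psi$ at a state $s$.

Encode a profile as a labelling of the full tree $St^*$ by $(Act^{may})^n$, where node $\rho$ carries the actions chosen at $s\rho$. Labels of non-tracks are ignored. We build an alternating tree automaton with states $(\theta,t)$, for $\theta$ a subformula and $t\in St$, and initial state $(\psi,s)$.

Fix $t$ and a letter, and let $\alpha$ be the induced joint action. Write $\delta(\theta)$ for the transition from $(\theta,t)$. Let $\Box\theta$ send $(\theta,t')$ in every direction $t'\in\tau^{may}(t,\alpha)$. A literal is accepted if its value at $t$ is $\top$, the map $\delta$ commutes with $\wedge$ and $\vee$, and
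$$\begin{aligned}\delta(\mathsf X\theta)&=\Box\theta,\\ \delta(\theta_1\mathsf U\theta_2)&=\delta(\theta_2)\vee(\delta(\theta_1)\wedge\Box(\theta_1\mathsf U\theta_2)),\\ \delta(\theta_1\mathsf R\theta_2)&=\delta(\theta_2)\wedge(\delta(\theta_1)\vee\Box(\theta_1\mathsf R\theta_2)).\end{aligned}$$
A branch is rejecting if it stays forever in an until formula. This automaton accepts exactly the profiles that give $\psi$ the value $\top$.

For the value $\bot$, add states $(\mathit{live},t)$, which check that an infinite must-play exists. Let $\Diamond\theta$ choose a direction $t'\in\tau^{must}(t,\alpha)$ and send both $(\theta,t')$ and $(\mathit{live},t')$ there. A literal is now accepted if its value is $\bot$, the map $\delta$ exchanges $\wedge$ and $\vee$, and
$$\begin{aligned}\delta(\mathit{live})&=\Diamond\mathit{live},\qquad \delta(\mathsf X\theta)=\Diamond\theta,\\ \delta(\theta_1\mathsf U\theta_2)&=\delta(\theta_2)\wedge((\delta(\theta_1)\wedge\Diamond\mathit{live})\vee\Diamond(\theta_1\mathsf U\theta_2)),\\ \delta(\theta_1\mathsf R\theta_2)&=(\delta(\theta_2)\wedge\Diamond\mathit{live})\vee(\delta(\theta_1)\wedge\Diamond(\theta_1\mathsf R\theta_2)).\end{aligned}$$
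A branch is rejecting if it stays forever in a release formula. Both automata have polynomial size.

We now remove the quantifier blocks from the inside out. An alternating parity tree automaton can be made nondeterministic in exponential time, with polynomially many priorities [MS95]. For an existential block, we do so and project its components away, allowing only must-actions. For a universal block, we dualise, make the automaton nondeterministic, project over may-actions, and dualise again. At the outermost block we omit this last dualisation and negate the answer instead.

The result is a nondeterministic automaton of $k$-fold exponential size with $(k-1)$-fold exponentially many priorities. Emptiness for size $m$ and $d$ priorities takes time $m^{O(d)}$, which gives the first claim. The construction is uniform in $k$, which gives the second. ∎

### 3.2 Games with Quantified Winning Conditions

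We use LTL with quantifiers over propositions, interpreted on infinite words. For $n\ge2$, put $N_0=n$ and $N_{j+1}=N_j2^{N_j}$. The next lemma is a version of the yardstick construction of [SVW87]. We prove it because we need a set of propositions that is independent of $n$.

**Lemma 3.3 (Yardstick).** *Fix $j\ge0$. Given $n$ in unary and a list $L$ of pairs of formulas over $\mathsf X,\mathsf F,\mathsf G$, one can build in polynomial time a formula $S_j(L)$ expressing:*

> *for all $(\theta,\theta')\in L$ and all positions $i$, if $\theta$ holds at $i$ then $\theta'$ holds at $i+N_j$.*

*It consists of $j$ alternating blocks of six quantifiers each, the first block universal, followed by a formula over $\mathsf X,\mathsf F,\mathsf G$.*

*Proof.* Let $S_0(L)=\bigwedge_L\mathsf G(\theta\to\mathsf X^n\theta')$.

For the inductive step, take fresh propositions $p,q,r,d,c,e$ and write $\mathit{aft}=\mathsf{XG}\neg p$. Let $\mathit{Cnt}$ be the conjunction of:

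1. $\mathsf Fx\wedge\mathsf G(x\to\mathsf{XG}\neg x)$ for each $x\in\{p,q,r\}$, and $\mathsf F(p\wedge\mathsf{XF}q)$;
2. $\mathsf G((\mathit{aft}\wedge\mathsf{XF}r)\to(\neg c\wedge(d\leftrightarrow p)))$;
3. $\mathsf G(d\to e)\wedge\mathsf G(\mathsf X\neg d\to(\mathsf Xe\leftrightarrow(e\wedge c)))$;
4. $\mathsf G((\mathit{aft}\wedge\mathsf{XF}q)\to((e\wedge c\wedge\mathsf Xd)\leftrightarrow\mathsf Xq))$.

Let $L_0$ consist of the pairs
$$(p,r),\quad(\mathit{aft}\wedge d,\ d),\quad(\mathit{aft}\wedge\neg d,\ \neg d),\quad(\mathit{aft}\wedge(c\oplus e),\ c),\quad(\mathit{aft}\wedge\neg(c\oplus e),\ \neg c).$$

Assume $\mathit{Cnt}\wedge S_j(L_0)$ and write $N=N_j$. Then $p$ holds at a unique position $a$, the formula $\mathit{aft}$ holds exactly from $a$ on, and $r$ holds exactly at $a+N$. By item 2 and $L_0$, the proposition $d$ marks the starts of consecutive blocks of length $N$ from $a$ on, and $c$ is false in block $0$.

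Read $c$ in each block as a binary number, least significant bit first. By item 3, $e$ is the carry of an increment. So by $L_0$, block $t$ holds $t\bmod 2^N$. The first position from $a$ on that satisfies $e\wedge c\wedge\mathsf Xd$ is therefore $a+N2^N-1$. By item 4, $q$ holds exactly at $a+N_{j+1}$.

Conversely, for every $a$, the valuation just described, with $d,c,e$ false before $a$, satisfies $\mathit{Cnt}\wedge S_j(L_0)$. Hence we can take
$$S_{j+1}(L)=\forall p,q,r,d,c,e\ \Big[(\mathit{Cnt}\wedge S_j(L_0))\to\bigwedge_L\big(\mathsf F(p\wedge\theta)\to\mathsf F(q\wedge\theta')\big)\Big].$$
The formula $S_j(L_0)$ occurs once, and negatively. Moving its quantifiers to the front gives the required prefix and size. ∎

Let $P_1,\dots,P_k$ be disjoint finite sets of propositions with union $P$, and let $b\in P_2$. A function $g:\{0,1\}^*\to2^{P_1}$ and words $W_a\in(2^{P_a})^\omega$, for $2\le a\le k$, determine the word
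$$W(i)=g(b_0\dots b_{i-1})\cup W_2(i)\cup\dots\cup W_k(i),$$
where $b_i=1$ iff $b\in W_2(i)$.

**Lemma 3.4.** *For each $k\ge2$ there are fixed $P_1,\dots,P_k$ and $b$ for which the following problem is $k$-ExpTime-hard. Given a formula $\theta$ over $P$ and $\mathsf X,\mathsf F,\mathsf G$, decide whether*
$$\exists g\ \forall W_2\ \exists W_3\cdots Q_kW_k:\ W\models\theta.\tag{2}$$

*Proof.* By [CKS81], some $k$-ExpTime-complete language is decided by an alternating machine in $(k-1)$-fold exponential space. We may assume that all its computations halt, and that each configuration has two successors, indexed $0$ and $1$. A halting configuration is its own successor.

For a nonempty input $z$, choose $n$ polynomial in $|z|$ so that $N-1$ tape cells suffice, where $N=N_{k-1}$. Encode a configuration as a block of length $N$, consisting of $\#$ followed by the cells. The scanned cell also carries the control state and the index $\iota$ of the successor to be taken. Let $\Gamma$ be the resulting alphabet.

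A cell $\sigma_2$ and its neighbours $\sigma_1,\sigma_3$ determine the same cell in the next block, except for the new index. Let $\mathit{next}(\sigma_1,\sigma_2,\sigma_3)$ be the disjunction of the one or two possible symbols.

Put $P_1=\Gamma\cup\{\mathit{start},\mathit{end}\}$, and let $\Theta$ be the conjunction of the following conditions.

- **(a)** Exactly one symbol of $\Gamma$ holds at each position.
- **(b)** Position $0$ satisfies $\mathit{start}\wedge\#$, positions $1,\dots,|z|$ hold the input with the initial head and either index, and $\mathsf X^{|z|+1}\mathsf G(\mathsf{XF}\mathit{end}\to\mathit{blank})$ holds.
- **(c)** For every head symbol $\sigma$ with a universal state, $\mathsf G(\mathsf X\sigma\to b)$ holds if its index is $1$, and $\mathsf G(\mathsf X\sigma\to\neg b)$ holds if its index is $0$.
- **(d)** An accepting head symbol eventually occurs.
- **(e)** $S_{k-1}(L)$ holds, where $L$ consists of $(\mathit{start},\mathit{end})$, $(\#,\#)$, and all pairs $(\sigma_1\wedge\mathsf X\sigma_2\wedge\mathsf{XX}\sigma_3,\ \mathsf X\,\mathit{next}(\sigma_1,\sigma_2,\sigma_3))$ with $\sigma_2\ne\#$.

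By (a), (b) and (e), every model of $\Theta$ encodes a computation on $z$ that follows the written indices. We claim that $z$ is accepted iff some $g$ makes $\Theta$ true for all bit sequences $b_0b_1\dots$.

If $z$ is accepted, let $g$ write a computation that follows an accepting strategy at existential configurations. At universal ones, it copies the bit preceding the head position. It puts $\mathit{start}$ only at $0$ and $\mathit{end}$ only at $N$. Then $\Theta$ holds.

If $z$ is rejected, fix any $g$. We define rejecting configurations $C_t$ and the bits of block $t$ inductively, with $C_0$ initial.

- If $C_t$ is universal, let $\iota_t$ index a rejecting successor, and set all bits of the block to $\iota_t$.
- Otherwise set them to $0$, and let $\iota_t$ be the index that $g$ writes in this block at the head position of $C_t$, or $0$ if it writes none.

Let $C_{t+1}$ be successor $\iota_t$ of $C_t$. If $\Theta$ held, then by induction and (c), block $t$ would encode $C_t$ with index $\iota_t$. This contradicts (d), and the claim follows.

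Finally, move the quantifiers of (e) to the front. Let $P_2$ consist of $b$ and the first block, and let $P_3,\dots,P_k$ be the remaining blocks. This gives (2). ∎

### 3.3 Lower Bound

In an abstraction, joint must-actions never branch. So when we test for the value $\top$, any branching has to be triggered by a universally quantified agent. All our reductions arrange this in the same way.

Call an abstraction *flagged* if its actions form a set $B\times\{0,1\}$ and it satisfies the condition below. The first component of an action is its *move*. An action is *loud* if its second component is $1$, and *quiet* otherwise. A joint action is loud if some component is. The condition is that, for some state $h$, the set $\tau^{may}(s,\alpha)$ has more than one element exactly when $s=h$ and $\alpha$ is loud.

In the reductions, $\flat$ always binds agent $i$ to $x_i$.

**Lemma 3.5 (Flags).** *Consider a flagged abstraction with initial state $s_0$, and a sentence $\wp\flat\psi$ with at least one universal quantifier. Let $C$ be a property of profiles that depends only on their moves. Suppose that*

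1. *$C(\vec f)$ implies $\mathrm{val}(\psi,\vec f,s_0)=\top$; and*
2. *the converse holds whenever some $f_i$ is loud on all tracks.*

*Then $\mathrm{val}(\wp\flat\psi,s_0)=\top$ iff $Q_1g_1\dots Q_ng_n:C(\vec g)$, where each $g_i$ ranges over all maps from tracks to moves.*

*Proof.* By (1), quiet joint actions have must-successors everywhere, while a loud action played by all agents has none at $h$. So the quiet actions form the unique maximal choice of $Act^{must}$.

Every map from tracks to moves thus underlies both a must-strategy and an always-loud may-strategy. The "if" direction follows from condition 1. For the other direction, restrict the universal quantifiers to always-loud strategies. This preserves truth, and condition 2 then applies to every remaining profile. ∎

*Proof of Theorem 3.1.* The upper bound is Proposition 3.2. For hardness, take $P_1,\dots,P_k$ and $b$ from Lemma 3.4.

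*The model.* There are $k$ agents, and the moves are the subsets of $P$. For a joint action $\alpha$ with moves $A_1,\dots,A_k$, let $w(\alpha)=\bigcup_a(A_a\cap P_a)$. Let $\beta(\alpha)$ be $1$ if $b\in w(\alpha)$ and $0$ otherwise. The CGS has initial state $h_1$ and is given by the following table.

| State | Atoms | Successor, $\alpha$ loud | Successor, $\alpha$ quiet |
|---|---|---|---|
| $h_1$ | $\mathit{hub}$ | $m_{\beta(\alpha)}$ | $o_{w(\alpha)}$ |
| $h_2$ | $\mathit{hub}$ | $o_{w(\alpha)}$ | $o_{w(\alpha)}$ |
| $m_i$, for $i\in\{0,1\}$ | $\mathit{bit}_i$ | $h_1$ | $h_2$ |
| $o_w$, for $w\subseteq P$ | $\mathit{out}$ and the atoms in $w$ | $o_w$ | $o_w$ |

Merging $h_1$ and $h_2$ into $h$ gives a flagged pair abstraction that depends only on $k$.

*The word of a profile.* Given $\vec f$, define tracks by $\rho_0=h$ and $\rho_{i+1}=\rho_i\,m_{\beta(\alpha(\rho_i))}\,h$. Put $W_{\vec f}(i)=w(\alpha(\rho_i))$. These objects depend only on moves. Call $\vec f$ *persistent* if every $\alpha(\rho_i)$ is loud.

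If $\vec f$ is not persistent, every may-play from $h$ reaches a sink $o_w$. If it is persistent, the may-plays from $\rho_i$ are of two kinds. One is the *spine*, which passes through all the $\rho_j$. The others leave it at some $\rho_j$ with $j\ge i$, for the sink $o_{W_{\vec f}(j)}$.

*The goal.* For $\theta$ in negation normal form, define $\theta^\sharp$ by commuting with $\wedge$ and $\vee$ and by the following clauses, where $\lambda$ is a literal:
$$\begin{aligned}\lambda^\sharp&=\mathsf X(\neg\mathit{out}\vee\lambda),&(\mathsf X\theta)^\sharp&=\mathsf{XX}(\mathit{out}\vee\theta^\sharp),\\(\mathsf F\theta)^\sharp&=\mathsf F(\mathit{out}\vee(\mathit{hub}\wedge\theta^\sharp)),&(\mathsf G\theta)^\sharp&=\mathsf G(\neg\mathit{hub}\vee\theta^\sharp).\end{aligned}$$
For persistent $\vec f$, we prove by induction on $\theta$ that
$$\mathrm{val}(\theta^\sharp,\vec f,\rho_i)=\top\iff W_{\vec f},i\models\theta.\tag{3}$$

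- *Literals.* The only successor of $\rho_i$ that satisfies $\mathit{out}$ is $o_{W_{\vec f}(i)}$.
- *Boolean cases.* These are immediate.
- *Case $\mathsf X\theta$.* After two steps, a may-play is either in a sink or at $\rho_{i+1}$.
- *Case $\mathsf F\theta$.* Plays that leave the spine reach $\mathit{out}$. The spine requires $\theta^\sharp$ to be $\top$ at some $\rho_j$ with $j\ge i$.
- *Case $\mathsf G\theta$.* The tracks that satisfy $\mathit{hub}$ along may-plays from $\rho_i$ are exactly the $\rho_j$ with $j\ge i$.

Now let
$$\psi=\mathsf F\,\mathit{out}\ \vee\ \mathsf G\neg\mathit{out}\ \vee\ \theta^\sharp,$$
which is a valid LTL formula. At $h$, its first disjunct is $\top$ exactly for non-persistent profiles. Its second disjunct is never $\top$, since some may-play enters a sink at once. By (3), Lemma 3.5 applies with $C(\vec f)$ being $W_{\vec f}\models\theta$.

*The quantifiers.* Tracks from $h$ to $h$ correspond to bit strings. The $P_1$-parts of the moves of agent 1 on these tracks form an arbitrary function $g:\{0,1\}^*\to2^{P_1}$. The moves of agent 2 alone determine the tracks $\rho_i$ and the $P_2$-part $W_2$ of $W_{\vec f}$, and every $W_2$ arises. Once these are fixed, each agent $a\ge3$ contributes an arbitrary word $W_a$.

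Hence $\exists x_1\forall x_2\cdots Q_kx_k\,\flat\psi$ has value $\top$ iff (2) holds. For the dual prefix, start from the negation normal form of $\neg\theta$. This expresses the negation of (2), and $k$-ExpTime is closed under complement. ∎

## 4 Abstractions that Branch Once

The plays of Sec. 3 may visit the merged state infinitely often. We now consider abstractions in which every path from the initial state visits it exactly once.

### 4.1 Two Plays

**Theorem 4.1 (Two Plays).** *Three-valued model checking of SL[1G] is Tower-complete under elementary reductions. Hardness holds for flat sentences with valid goals, on pair abstractions in which the merged state is visited once and every profile has at most two may-plays from the initial state.*

One play will select a test, and the other will carry it out. Strategies on the second play cannot see which test was selected.

*Proof.* Membership is Proposition 3.2. For hardness we reduce from the weak monadic theory of one successor, which is Tower-complete [Sch16].

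*Normal form.* Represent sets $Z_a\subseteq\mathbb N$ by propositions $p_a$. A *test* is a formula $\gamma\,\mathsf U\,\gamma'$ or $\gamma\,\mathsf W\,\gamma'$, evaluated at position $0$, where $\gamma,\gamma'$ are propositional and $\mathsf W$ is weak until. Tests are closed under negation, up to equivalence.

Inclusion of sets is a test. Being a singleton is definable from inclusion using set quantifiers. For singletons, $Z_a<Z_{a'}$ is the test $\neg p_{a'}\,\mathsf U\,(p_a\wedge\neg p_{a'})$. Successor and finiteness are definable from the order.

We take prenex form, then disjunctive normal form, and pad by repetition. In elementary time, this turns the input into an equivalent sentence
$$Q_1Z_1\dots Q_mZ_m\ \bigvee_{i\in\{0,1\}^\ell}\ \bigwedge_{j\in\{0,1\}^\ell}\lambda_{ij},\tag{4}$$
where the $\lambda_{ij}$ are tests and the $Z_a$ range over all subsets of $\mathbb N$.

*The model.* There are $k=m+2\ell+2$ agents, with moves $0$ and $1$. Let $w(\alpha)=\{p_a:\text{agent }a\text{ moves }1\}$. The transitions are as follows.

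- The initial state $s_0$ goes to $h_1$ on loud joint actions, and to $h_2$ otherwise.
- The state $h_1$ goes to $s_R$ on loud joint actions, and to $s_L$ otherwise. The state $h_2$ always goes to $s_L$.
- The state $s_L$ goes to the sink $o_{w(\alpha)}$.
- The state $s_R$ loops if agents $k-1$ and $k$ both move $0$. Otherwise it goes to $o_{w(\alpha)}$.

Label $h_1,h_2$ by $\mathit{hub}$, the states $s_L,s_R$ by $\mathit{left},\mathit{right}$ respectively, and $o_w$ by $\{\mathit{out}\}\cup w$. Merging $h_1$ and $h_2$ into $h$ gives a flagged pair abstraction of the required kind.

*The sentence.* The prefix is
$$Q_1x_1\dots Q_mx_m\ \ \exists x_{m+1}\dots\exists x_{m+\ell}\ \ \forall x_{m+\ell+1}\dots\forall x_{m+2\ell}\ \ \forall x_{k-1}\ \exists x_k.$$
Let $\mathit{sel}_{ij}$ be the conjunction of literals saying that $p_{m+1},\dots,p_{m+2\ell}$ spell $ij$. If $\lambda_{ij}$ has arguments $\gamma,\gamma'$, put
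$$\mathit{good}_{ij}=\mathit{out}\wedge(\gamma'\vee(p_{k-1}\wedge\gamma)).$$
Let $\mathit{win}_{ij}$ be $\mathsf F\,\mathit{good}_{ij}$ for an until, and $\mathsf G(\neg\mathit{out}\vee\mathit{good}_{ij})$ for a weak until. The goal is the valid formula
$$\mathsf X\Big(\mathsf X\,\mathit{left}\ \vee\ \mathsf X\neg\mathit{left}\ \vee\ \bigvee_{i,j}\big[\mathsf X(\mathit{right}\vee\mathsf X\,\mathit{sel}_{ij})\wedge\mathsf X(\mathit{left}\vee\mathit{win}_{ij})\big]\Big).$$

*Correctness.* Given a profile, let $ij$ be the moves of agents $m+1,\dots,m+2\ell$ at $s_0hs_L$. Let $C$ say that the unique play from $s_0hs_R$ satisfies $\mathit{win}_{ij}$.

If the joint action at $s_0h$ is quiet, the goal is $\top$. If it is loud, only the disjunct indexed by $ij$ can be $\top$, and it is $\top$ iff $C$ holds. So Lemma 3.5 applies.

On the tracks $s_0hs_R^{t+1}$, each agent $a\le m$ defines the set $Z_a$ of times $t$ at which it moves $1$. Let $t_\forall,t_\exists\in\mathbb N\cup\{\infty\}$ be the first times at which agents $k-1$ and $k$, respectively, move $1$. The property $C$ depends only on these sets, these times and $ij$. Each agent can realise any value of its own part of this data. So the sentence is $\top$ iff
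$$Q_1Z_1\dots Q_mZ_m\ \exists i\ \forall j\ \forall t_\forall\ \exists t_\exists:\ C.$$

It remains to show that $\forall t_\forall\exists t_\exists\,C$ is equivalent to $\lambda_{ij}$. The play stops at time $t=\min(t_\forall,t_\exists)$, if this is finite. Its sink satisfies $p_a$ iff $t\in Z_a$, for $a\le m$, and satisfies $p_{k-1}$ iff $t=t_\forall$. Let $T\in\mathbb N\cup\{\infty\}$ be the first position at which $\gamma'$ holds.

Suppose that $\lambda_{ij}$ holds, and choose $t_\exists=T$. If $t_\forall<T$, the sink satisfies $p_{k-1}\wedge\gamma$. Otherwise, either the sink satisfies $\gamma'$, or $T=\infty$. In the last case the test is weak and the play never stops. So $C$ holds in all cases.

Suppose that $\lambda_{ij}$ fails. If $\gamma$ fails at some position before $T$, choose that position as $t_\forall$. For every $t_\exists$, the play then reaches a sink that violates $\mathit{good}_{ij}$. Otherwise the test is an until and $T=\infty$. Then $t_\forall=\infty$ ensures that $\mathit{good}_{ij}$ never holds.

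Thus the sentence has value $\top$ iff (4) is true. ∎

**Corollary 4.2.** *There is no elementary-time reduction from three-valued to two-valued model checking of SL[1G]. There is no polynomial-time one even for three agents.*

*Proof.* Combine Theorems 2.2, 3.1 and 4.1 with the time hierarchy theorem. ∎

In particular, no elementary translation to a two-valued SL[1G] model checker can compute Definition 2.3 on all one-goal sentences. This does not affect the scheduler specification in [BFJMM23], which is a universally quantified invariant.

### 4.2 Fixed Sentences

Abstraction is meant to reduce the cost in the size of the model, so we also consider fixed specifications. For $j\ge1$, let
$$\Phi_j=Q_1x_1\dots Q_jx_j\,\exists x_{j+1}\,\flat\,(\mathsf X^3p\vee\mathsf X^3\neg p),$$
where the quantifiers alternate and $Q_j=\forall$.

**Theorem 4.3 (Model Complexity).** *When the set of actions is part of the input, three-valued model checking of $\Phi_j$ is $\Pi^p_j$-complete for odd $j$ and $\Sigma^p_j$-complete for even $j$. Hardness holds on abstractions that merge just four equally labelled states into one state, which is visited once.*

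*Proof.* Only actions on tracks with at most three states matter, so the first $j$ strategies have polynomial-size descriptions. Once they are fixed, $\exists x_{j+1}$ distributes over the disjunction. Each disjunct is then decided in polynomial time by backward induction on these tracks. This proves membership.

For hardness, take a quantified Boolean formula $Q_1Z_1\dots Q_jZ_j\,D$ with $D$ in 3DNF. Its truth is complete for the stated class [Sto76].

For each variable $z$, add a variable $z'$ to the universal block $Z_j$, replace $\neg z$ by $z'$, and then add the terms $z\wedge z'$ and $\neg z\wedge\neg z'$. This preserves truth, and makes each term entirely positive or entirely negative. Number the terms $0,\dots,m-1$, repeating some if needed so that $m\ge4$.

Let $E_c$ contain the variables of term $c$, together with $o_1$ if the term is positive and $o_0$ if it is negative. Give $o_1$ and $o_0$ the values $1$ and $0$. Term $c$ is then true iff all members of $E_c$ have the same value. We have $2\le|E_c|\le4$, so we can list $E_c$ as $E_c(0),\dots,E_c(3)$, with repetitions.

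The CGS has $j+1$ agents and moves $0,\dots,m-1$. Its states are $s_0$, the states $h_0,\dots,h_3$, the variables, and the sinks $o_0,o_1$. The atom $p$ holds only at $o_1$.

- The initial state $s_0$ goes to $h_{c\bmod4}$, where $c$ is the move of agent 1.
- On a loud joint action, $h_i$ goes to $E_c(i)$, where $c$ is the move of agent $j+1$. On a quiet one it goes to $o_1$.
- A variable in $Z_a$ goes to $o_0$ if agent $a$ moves $0$, and to $o_1$ otherwise.

Merging $h_0,\dots,h_3$ into $h$ gives a flagged abstraction of polynomial size.

Each agent $a\le j$ defines a valuation of $Z_a$ by its moves on the tracks $s_0hz$. Agent $j+1$ chooses a term $c$ at $s_0h$, and the tracks $s_0hz$ do not record $c$. If the joint action at $s_0h$ is quiet, the goal is $\top$. If it is loud, the goal is $\top$ iff all members of $E_c$ have the same value. By Lemma 3.5, $\Phi_j$ is $\top$ iff $Q_1Z_1\dots Q_jZ_j\,\exists c$: term $c$ is true. ∎

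The sentence $\Phi_1$ has two agents and an ATL\* quantifier pattern, and its problem is already coNP-complete.

## 5 Pathwise Three-valued Verification

We now show that the costs above come from the way goals are evaluated, and can be avoided on the same abstractions.

Let $S,A_1,\dots,A_n$ be nonempty finite sets. Let $\Delta$ assign a nonempty subset of $S$ to each element of $S\times\prod_iA_i$, and let $\Omega\subseteq S^\omega$ be recognised by a deterministic parity automaton.

The *round game* for $Q_1,\dots,Q_n$ has perfect information. In each round, actions $a_i\in A_i$ are chosen in order, by Verifier if $Q_i=\exists$ and by Falsifier otherwise. Falsifier then chooses a $\Delta$-successor. Verifier wins if the sequence of states is in $\Omega$.

The next lemma is the elementariness argument of [MMPV14], with nondeterminism acting as a last universal agent.

**Lemma 5.1.** *Verifier wins the round game from $s$ iff*
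$$Q_1f_1\dots Q_nf_n:\ \text{every }\Delta\text{-play of }\vec f\text{ from }s\text{ is in }\Omega,$$
*where $f_i$ ranges over the maps $S^+\to A_i$.*

*Proof.* The product with the automaton is a parity game, so one player has a positional winning strategy $\sigma$ in it. Its choices depend only on the track $\rho$ and on the earlier actions of the current round.

Instantiate that player's quantifiers by $f_i(\rho)=\sigma(\rho,f_1(\rho),\dots,f_{i-1}(\rho))$. If the winner is Verifier, every play of the resulting profile follows $\sigma$, and so lies in $\Omega$. If the winner is Falsifier, the play on which $\sigma$ also chooses the successors lies outside $\Omega$. ∎

We use two standard bounds [GTW02]. An LTL formula has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities. A parity game of size $m$ with $d$ priorities can be solved in time $m^{O(d)}$. Round games with LTL objectives can thus be solved in 2ExpTime, and in polynomial time for a fixed objective.

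**Definition 5.2 (Pathwise Value).** On an abstraction, define $\|\Phi\|(s)$ inductively, treating literals and Boolean operators as before. For a path $\pi$, let $[\psi](\pi)$ be the value of $\psi$ as an LTL formula on $\pi$ alone. It is computed with minimum and maximum, and subsentences take their pathwise values. Then $\|\wp\flat\psi\|(s)$ is

- $\top$ if $Q_1f_1\dots Q_nf_n$: $[\psi](\pi)=\top$ for all may-plays $\pi$ from $s$;
- $\bot$ if $\bar Q_1f_1\dots\bar Q_nf_n$: $[\psi](\pi)=\bot$ for all may-plays $\pi$ from $s$;
- $\mathbf u$ otherwise.

Here all quantifiers range over may-strategies. The proof of item 1 below shows that the first two cases exclude each other.

**Theorem 5.3 (Dominance).** *Let $\Phi$ be an SL[1G] sentence, $t$ a state of a CGS $\mathcal G$, and $s$ its class in an abstraction $\mathcal A(\mathcal G)$.*

1. *If $\|\Phi\|(s)=\top$ then $\mathcal G,t\models\Phi$. If $\|\Phi\|(s)=\bot$ then $\mathcal G,t\not\models\Phi$.*
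2. *If $\mathrm{val}(\Phi,s)\neq\mathbf u$, then $\|\Phi\|(s)=\mathrm{val}(\Phi,s)$.*
3. *The value $\|\Phi\|(s)$ is computable from $\mathcal A(\mathcal G)$ in doubly exponential time, and in polynomial time for fixed $\Phi$.*

*Proof.* We use induction on $\Phi$. Only the case $\Phi=\wp\flat\psi$ needs an argument. Note that $[\psi](\pi)=\top$ and $[\psi](\pi)=\bot$ are LTL conditions on the values of literals and subsentences along $\pi$.

*Item 1.* Suppose that the condition for $\top$ holds. By Lemma 5.1, Verifier wins the round game on $\tau^{may}$ with objective $[\psi]=\top$. Every concrete transition projects to a may-transition with the same joint action. She can therefore follow the same strategy in $\mathcal G$ from $t$.

Each resulting play projects to a path with $[\psi]=\top$. By the induction hypothesis and monotonicity, the play satisfies $\psi$. Lemma 5.1, applied to $\mathcal G$, gives $\mathcal G,t\models\Phi$. For $\bot$, the same argument with the dual prefix and objective $[\psi]=\bot$ gives $\mathcal G,t\not\models\Phi$.

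*Item 2.* We claim that if $\mathrm{val}(\theta,\vec f,\rho)=v\ne\mathbf u$ for a subformula $\theta$ of $\psi$, then $[\theta]=v$ on every may-play from $\rho$, read from the last state of $\rho$. We argue by induction on $\theta$. Subsentences are covered by the outer induction, and the Boolean cases are immediate.

Let $\theta$ be temporal. For $v=\top$, observe that a may-play from $\rho$ is also a may-play from each of its longer prefixes, and apply the hypothesis at those prefixes. For $v=\bot$, there is a witnessing must-play. By (1) it is the only may-play from $\rho$, and the same argument applies to it. This proves the claim.

Item 2 follows, because enlarging the existential ranges from must-strategies to may-strategies preserves the conditions of Definition 2.3.

*Item 3.* Proceed bottom-up, solving two round games for each state and each subsentence $\wp\flat\psi$. ∎

Items 1 and 2 give a direct proof that Definition 2.3 is sound for SL[1G]. The hard sentences of Secs. 3 and 4 are true in every CGS, so their value is never $\bot$. All three lower bounds therefore also apply to deciding whether the abstraction gives a defined answer at all. The pathwise value is $\top$ on all these instances, since their goals are valid and their atoms are defined.

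The hardness concerns only the value $\top$.

**Proposition 5.4.** *On abstractions, deciding whether an SL[1G] sentence has $\mathrm{val}(\Phi,s)=\bot$ is in 2ExpTime, and polynomial for fixed $\Phi$.*

*Proof.* Whether a formula is $\bot$ depends only on where its subformulas are $\bot$. We can therefore work bottom-up and consider a flat sentence $\wp\flat\psi$.

Let $\Delta$ agree with $\tau^{must}$ where this is nonempty, and lead to a new sink otherwise. By (1), each profile has exactly one $\Delta$-play $\pi$ from $s$.

If $\pi$ avoids the sink, it is the unique may-play and the unique must-play. Then $\psi$ is $\bot$ iff its LTL value on $\pi$ is $\bot$. If $\pi$ reaches the sink, there is no must-play from $s$. Then no temporal formula is $\bot$ at $s$, and whether $\psi$ is $\bot$ depends only on $s$.

So being $\bot$ is an LTL condition on $\pi$ of linear size. Apply Lemma 5.1 to the dual prefix, with $A_i=Act^{must}$ for its existential quantifiers and $A_i=Act^{may}$ for the others. If some $A_i$ is empty, the answer is negative. ∎

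## 6 Conclusion

Under the three-valued semantics of [BFJMM23], merging two states can remove the complexity advantage of perfect-recall SL[1G]. From rank two on, each quantifier block costs one exponential, and with unbounded rank a single two-way branching step gives Tower-completeness. Evaluating the whole goal on each play restores the two-valued upper bounds and loses no defined answer. We have not determined the exact complexity for rank one, or for a fixed rank on abstractions that branch only once.
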